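# Global Linear Convergence of the Subspace Constrained Mean Shift Algorithm: Euclidean and Directional Filaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that the subspace constrained mean shift (SCMS) algorithm for one-dimensional density ridges converges Q-linearly from almost every initial point. The result holds for the Gaussian kernel on $\mathbb R^D$ and the von Mises kernel on the sphere, for every bandwidth and almost every sample whose size exceeds a constant depending only on $D$. No eigengap, curvature or initialization assumption is needed. It follows from a global theorem on subspace constrained gradient ascent (SCGA), whose key step is a volume argument showing that marginally stable ridge points attract only a null set. For ridges of codimension one, the same conclusion holds unless the eigengap tends to zero along the sequence.

## 1 Introduction

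Density ridges describe the curves and surfaces around which a point cloud concentrates (Eberly, 1996; Genovese et al., 2014). Let $\lambda_1\ge\dots\ge\lambda_D$ be the Hessian eigenvalues of a density $p$ on $\mathbb R^D$, and let $P$ project onto the span of the last $D-d$ eigenvectors. The order-$d$ ridge is
$$R_d=\{x: P(x)\nabla p(x)=0,\ \lambda_{d+1}(x)<0\},$$
and it is called a *filament* when $d=1$. The SCMS algorithm of Ozertem and Erdogmus (2011) searches for it with an adaptive-step version of the SCGA iteration $x_{t+1}=x_t+\eta P(x_t)\nabla p(x_t)$.

Zhang and Chen (2021, Theorems 3.6 and 4.6) proved linear convergence of this iteration in $\mathbb R^D$ and on the sphere. They require an initial point close to the limit, together with four conditions: smoothness (A1), curvature and eigengap bounds (A2), a smallness condition involving third derivatives (A3), and a condition (A4) on the sequence itself. Qiao (2026) identified the target of the iteration as a *stable ridge* and proved uniform R-linear convergence with no condition on the sequence. That theorem is also local. It assumes a uniform eigengap, a negative definite restricted Jacobian, a small step size and a start near the stable ridge. Qiao asks whether, under the SCMS flow, the attraction regions of stable ridges fill almost all of the space.

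A global rate faces an obstacle that is absent from mode seeking. Degenerate modes disappear under a generic perturbation, but a filament is a continuum of fixed points, and its stability can change along its length. The transition points survive perturbation and do attract sublinearly convergent sequences. Filaments can also run into points where $\lambda_1=\lambda_2$, around which the iteration is discontinuous.

*Main Results.*

- We prove that the SCGA algorithm for filaments converges Q-linearly from almost every initial point, on $\mathbb R^D$ and on the sphere (Theorem 3.5). Conditions (A2–4) are replaced by nondegeneracy conditions with no sign or size restriction.
- We prove that these conditions hold for the kernel density estimator (KDE) of almost every sample (Theorem 4.1). Consequently, for any bandwidth, any initial point and almost every sample of size $n\ge\binom{D+3}{3}+2D+1$, the SCMS sequence has a limit $x^*$ and
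$$\lim_{t\to\infty}\frac{\operatorname{dist}(x_{t+1},x^*)}{\operatorname{dist}(x_t,x^*)}<1$$
(Corollary 4.2). For filaments, this also answers the discrete-time version of Qiao's question.
- We obtain the same results for $d=D-1$, unless the eigengap vanishes in the limit.
- We show that an exceptional set of initial points is unavoidable (Proposition 4.3).

*Other Related Literature.* The ascent property of SCMS is due to Ghassabeh et al. (2013), and to Zhang and Chen (2021) on the sphere. Qiao and Polonik (2025) showed that SCMS can miss parts of $R_d$, and Yamasaki and Tanaka (2023) analyzed the unconstrained mean shift. Our treatment of strictly unstable points follows the saddle-avoidance scheme of Lee et al. (2016) and Panageas and Piliouras (2017), which does not reach marginal points. Stability changes along manifolds of equilibria are known as bifurcations without parameters (Liebscher, 2015). Transversality was applied to ridges by Damon (1999).

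*Outlines and Notations.* Section 2 defines the algorithms, Section 3 states the convergence theory, and Section 4 applies it to KDEs. The proofs are in the appendices.

Throughout, $D\ge2$ and $M$ is $\mathbb R^D$ or the unit sphere $\Omega_D\subset\mathbb R^{D+1}$, with geodesic distance $\operatorname{dist}$ and Riemannian connection $\bar\nabla$. "Smooth" means $C^\infty$, and "null" means of volume zero. We write $\partial$ for derivatives in a chart and $K\oplus\delta$ for the $\delta$-neighborhood of $K$.

## 2 Preliminaries

### 2.1 Principal Gradients

For a smooth $f:M\to\mathbb R$, let $\gamma$ be the Riemannian gradient and $H$ the Riemannian Hessian. Let $v_1,\dots,v_D$ be orthonormal eigenvectors of $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$, ties being broken by any fixed rule. Let $P$ project onto the span of $v_{d+1},\dots,v_D$, and put
$$G=P\gamma,\qquad M^\circ=\{\lambda_d>\lambda_{d+1}\},\qquad Z=\{x\in M^\circ:G(x)=0\}.$$
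Both $P$ and $G$ are smooth on the open set $M^\circ$.

### 2.2 SCGA and SCMS Algorithms

The KDE of a sample $X=(X_1,\dots,X_n)\in M^n$ is $\hat p(x)=c\sum_ik(x,X_i)$, where $c$ is the normalizing constant. On $\mathbb R^D$ we use the Gaussian kernel $k(x,y)=e^{-\|x-y\|^2/(2h^2)}$. On $\Omega_D$ we use the von Mises kernel $k(x,y)=e^{(x^Ty-1)/h^2}$, and $\nabla\hat p$ denotes the gradient of this formula in $\mathbb R^{D+1}$. We study three iterations $x_{t+1}=T(x_t)$.

- **(I) SCGA.** $T(x)=\operatorname{Exp}_x(\eta G(x))$. Here each set $\{f\ge f(x)\}$ is compact, $L=\sup\|H\|<\infty$, and $0<\eta<2/L$.
- **(II) Euclidean SCMS.** $T(x)=x+h^2P(x)\nabla\hat p(x)/\hat p(x)$.
- **(III) Directional SCMS.** $T(x)$ is the normalization of $x+P(x)\nabla\hat p(x)/\|\nabla\hat p(x)\|$. Here $\nabla\hat p$ must not vanish on $\Omega_D$, which Theorem 4.1 guarantees for almost every sample.

In (II) and (III), $P$ may be computed from either $f=\hat p$ or $f=\log\hat p$. In every case,
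$$T(x)=\Phi(x,G(x)),\qquad\Phi(x,0)=x,\qquad\partial_v\Phi(x,0)=\eta(x)I,\tag{1}$$
where $\Phi(x,v)$ is smooth and $\eta(x)>0$ is the effective step size.

**Lemma 2.1.** *Every sequence generated by (I), (II) or (III) stays in a compact set, $f(x_t)$ is non-decreasing, and $\sum_t\|G(x_t)\|^2<\infty$. Its set of accumulation points is connected, and $f$ is constant on that set.*

## 3 Global Linear Convergence of the SCGA Algorithm

### 3.1 Multipliers and Local Convergence

Let $z\in Z$. Since $G=PG$, the derivative $\bar\nabla G(z)$ takes values in the range of $P(z)$. Let $B(z)$ be its restriction to this range, and let $A(z)=I+\eta(z)B(z)$. The spectrum of $\partial T(z)=I+\eta(z)\bar\nabla G(z)$ consists of that of $A(z)$ and $d$ further copies of $1$.

**Definition 3.1.** The eigenvalues $\mu_1,\dots,\mu_{D-d}$ of $A(z)$ are the *multipliers* of $z$. The point $z$ is *attracting*, *marginal* or *unstable* according as $\max_j|\mu_j|$ is less than, equal to or greater than $1$.

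**Lemma 3.2.** *If $d=1$ or $d=D-1$, all multipliers are real.*

**Proposition 3.3 (Local Convergence).** *Every neighborhood of an attracting point $z$ contains a smaller one such that sequences started in the smaller one stay in the larger one and have the following properties.*

*(a) They converge to attracting points $x^*$, with $\operatorname{dist}(x_t,x^*)\le Cr^t$ for common constants $C$ and $r<1$.*

*(b) If the sequence avoids $Z$ and the multipliers of $x^*$ have distinct moduli, then for some $j$,*
$$\lim_{t\to\infty}\frac{\operatorname{dist}(x_{t+1},x^*)}{\operatorname{dist}(x_t,x^*)}=|\mu_j(x^*)|<1.\tag{2}$$

Part (a) is a standard consequence of linear stability and is close to the local theorem of Qiao (2026). Its proof also shows that (A4) can be deleted from Theorem 3.6(a) of Zhang and Chen (2021), with a factor smaller than their $\sqrt{1-\beta_0\eta/4}$.

**Corollary 3.4.** *Let $1\le d<D$, and let $f=p$ have bounded derivatives up to order four on $\mathbb R^D$. Suppose that, for some $\beta_0>0$, on $R_d$,*
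$$\lambda_{d+1}\le-\beta_0,\qquad\lambda_d-\lambda_{d+1}\ge\beta_0,\qquad D^{3/2}\|\nabla p\|\,\|\nabla^3p\|_{\max}\le\beta_0^2/2.$$
*For $0<\eta\le1/L$ and $\varepsilon>0$, all SCGA sequences started in some neighborhood of $R_d$ converge to points $x^*\in R_d$ and satisfy $\|x_{t+1}-x^*\|\le(1-\beta_0\eta/2+\varepsilon)\|x_t-x^*\|$ for all $t$.*

### 3.2 Assumptions

From now on, $d\in\{1,D-1\}$.

- **(G1)** (*Nonsingularity*) Almost every $x$ lies in $M^\circ$ and has $\partial T(x)$ invertible.
- **(G2)** (*Regular Fixed Points*) At each $z\in Z$, $\bar\nabla G(z)$ has rank $D-d$, so that $Z$ is a $d$-manifold. At most one multiplier of $z$, counted with multiplicity, lies in $\{-1,1\}$. The set $Z'\subset Z$ on which $1,|\mu_1|,\dots,|\mu_{D-d}|$ are not pairwise distinct has $d$-dimensional measure zero, and is countable if $d=1$.
- **(G3)** (*Crossings and Contact*)
  - If $d=1$, the set $\mathcal U=\{x:\lambda_1=\lambda_2,\ H\gamma=\lambda_1\gamma\}$ is countable. At each of its points, $\gamma\ne0$ and $\lambda_1$ has multiplicity two. For an orthonormal basis $e_1=\gamma/\|\gamma\|$, $e_2$ of this eigenspace, the linear forms
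  $$\ell_1(\xi)=\tfrac12\langle(\bar\nabla_\xi H)e_1,e_1\rangle-\tfrac12\langle(\bar\nabla_\xi H)e_2,e_2\rangle,\qquad\ell_2(\xi)=\langle(\bar\nabla_\xi H)e_1,e_2\rangle$$
  are independent, and $\ell_2(e_2)\ne0$.
  - If $d=D-1\ge2$, $f$ is not constant on any integral arc of $v_D$ in $M^\circ$.

These conditions only exclude coincidences. Unstable points, marginal points and eigenvalue crossings are all allowed.

### 3.3 Linear Convergence From Almost Every Initial Point

Let $\mathcal B$ be the set of initial points whose sequences stay in $M^\circ$ and converge to an attracting point.

**Theorem 3.5 (Global Linear Convergence).** *Consider (I), (II) or (III) under conditions (G1–3).*

*(a) **Filaments.** If $d=1$, almost every $x_0\in M$ lies in $\mathcal B$ and satisfies (2).*

*(b) **Hypersurfaces.** If $d=D-1\ge2$, then for almost every $x_0\in M$, either $x_0\in\mathcal B$ and (2) holds, or $\lambda_d(x_t)-\lambda_{d+1}(x_t)\to0$.*

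*(c) **Uniformity.** The set $\mathcal B$ is open. For each compact $\mathcal K\subset\mathcal B$ there are $C<\infty$ and $\Upsilon<1$ such that $\operatorname{dist}(x_t,x^*)\le C\Upsilon^t$ for all $x_0\in\mathcal K$ and $t\ge0$.*

**Remark 3.1.** At an attracting point the eigenvalues of $B$ have negative real parts, so the limit lies on the stable ridge of Qiao (2026). It lies on $R_d$ exactly when $\lambda_{d+1}(x^*)<0$. As Qiao explains, the two ridges differ in general. For example, if $f(a,b)=1+a+a^2+b^2/2+ab^2$ near the origin, then $\lambda_2=1$ there, while (3) below gives $B=-1$. Thus the conclusion cannot be strengthened to $x^*\in R_d$.

## 4 The SCMS Algorithm With Euclidean and Directional Data

Put $m=3$ if $d=1$, and $m=D+2$ if $d=D-1\ge2$. Let
$$n_0=\binom{D+m}{D}+2D+1.$$
For filaments, $n_0=15$ on $\mathbb R^2$ or $\Omega_2$, and $n_0=27$ on $\mathbb R^3$.

**Theorem 4.1 (Genericity).** *Fix $h>0$ and $n\ge n_0$. For almost every $X\in M^n$, iteration (II) or (III) is well defined and satisfies (G1–3). Conditions (G1–3) also hold for almost every $X$ for iteration (I) with $f=(1-\epsilon)p_0+\epsilon\hat p$, where the step size, the smooth density $p_0$ and $\epsilon\in(0,1]$ are fixed.*

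Thus Theorem 3.5 covers sample-based SCGA ($\epsilon=1$), and its conditions hold for arbitrarily small perturbations of any smooth population density. For SCMS, no condition on the density remains.

**Corollary 4.2 (Global Linear Convergence of the SCMS Algorithm).** *Consider (II) or (III) with $d=1$, any $h>0$ and any $n\ge n_0$.*

*(a) For almost every sample, $\mathcal B$ is an open set of full measure and (2) holds for almost every $x_0$.*

*(b) For every $x_0\in M$, we have $x_0\in\mathcal B$ and (2) for almost every sample.*

In particular, suppose that the sample has a joint density and that a finite mesh of initial points is chosen independently of it. Then, with probability one, all the resulting sequences converge Q-linearly. The next result shows that the null set in (a) cannot be removed.

**Proposition 4.3 (Sharpness).** *Consider (II) with $f=\hat p$, $D=2$ and $d=1$. For each sufficiently small $h$ and all sufficiently large $n$, there is a nonempty open set of samples for which some SCMS sequence converges, but not R-linearly.*

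## 5 Discussions

For filaments, linear convergence is the typical behavior of SCMS from any starting point and at any bandwidth. The global theorem is qualitative: its constants depend on the sample and the initial point, and it does not bound the statistical error.

Three cases are not settled here. For $2\le d\le D-2$, multipliers may be complex and several may reach the unit circle at once. For $d=D-1\ge2$, we have not excluded the second alternative in Theorem 3.5(b). Finally, Corollary 4.2 does not cover initial points or bandwidths that are functions of the sample.

## Appendix A: Proofs of the Local Results

**Proof of Lemma 2.1.** For (I), Taylor's theorem along a geodesic gives $f(Tx)-f(x)\ge\eta(1-\eta L/2)\|G\|^2$.

For (II), put $s=Tx-x=h^2P\nabla\log\hat p$. The function $\log\hat p(x)+\|x\|^2/(2h^2)$ is convex, so
$$\log\hat p(Tx)-\log\hat p(x)\ge s^T\nabla\log\hat p-\frac{\|s\|^2}{2h^2}=\frac{\|s\|^2}{2h^2}.$$

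For (III), put $s=P\nabla\hat p$, $a=\|\nabla\hat p\|$ and $b=(a^2+\|s\|^2)^{1/2}$, so that $Tx=(ax+s)/b$. Convexity of $\hat p$ on $\mathbb R^{D+1}$ gives
$$\hat p(Tx)-\hat p(x)\ge\frac{\|s\|^2-(b-a)x^T\nabla\hat p}{b}\ge b-a\ge\frac{\|s\|^2}{3a}.$$

In each case the sequence stays in a compact superlevel set, on which the gain is at least a constant times $\|G\|^2$. This proves summability. The steps therefore tend to zero, and a sequence in a compact set with vanishing steps has a connected accumulation set. On that set $f=\lim_tf(x_t)$. ∎

**Proof of Lemma 3.2.** Differentiating $PH=HP$ gives the formula of Eberly (1996): on $Z$, for $j>d$,
$$\langle\bar\nabla_\xi G,v_j\rangle=\lambda_j\langle\xi,v_j\rangle+\sum_{i\le d}\frac{\langle\gamma,v_i\rangle\,\langle(\bar\nabla_\xi H)v_i,v_j\rangle}{\lambda_j-\lambda_i}.\tag{3}$$
If $d=D-1$, then $B$ is a scalar. If $d=1$, then $\gamma$ is parallel to $v_1$. Let $\Delta$ be the restriction of $\lambda_1I-H$ to the range of $P$, which is positive definite. By (3),
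$$\Delta B\xi=\Delta H\xi-P(\bar\nabla_\xi H)\gamma.$$
The map $\xi\mapsto(\bar\nabla_\xi H)\gamma$ equals $\operatorname{Hess}(\|\gamma\|^2/2)-H^2$, so it is symmetric. Hence $\Delta B$ is symmetric, and $B$ is similar to the symmetric operator $\Delta^{-1/2}(\Delta B)\Delta^{-1/2}$. ∎

This symmetry reflects the description of filaments as gradient extremals (Hoffman et al., 1986).

**Local coordinates.** In a chart around $z\in Z$, choose a smooth orthonormal frame $V(x)$ of the range of $P(x)$, and write $G=Vg$. Define $B=(\partial g)V$ and $A=I+\eta B$ near $z$. On $Z$ these are the matrices of the earlier operators. By (1),
$$Tx=x+\eta Vg+O(\|g\|^2),\qquad g(Tx)=Ag+O(\|g\|^2).\tag{4}$$
If $B(z)$ is invertible, then (4) shows that near $z$ the map $Y(x)=x-VB^{-1}g$ satisfies
$$Y(Tx)-Y(x)=O(\|g(x)\|^2).\tag{5}$$
We write $g_t=g(x_t)$.

**Proof of Proposition 3.3.** (a) Choose a norm with $\|A(z)\|_*<r<1$. By (4), on a small ball around $z$ we have $\|g(Tx)\|_*\le r\|g(x)\|_*$ and $\|Tx-x\|\le C\|g(x)\|_*$, and all points of $Z$ in the closed ball are attracting. While a sequence stays in the ball, its length is at most $C\|g_0\|_*/(1-r)$. If it starts close enough to $z$, it therefore never leaves. It then converges to some $x^*\in Z$, with $\|x_t-x^*\|=O(\|g_t\|)=O(r^t)$.

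(b) Summing (5) gives $Y(x_t)-x^*=O(\|g_t\|^2)$. With $c_t=B(x^*)^{-1}g_t$, this reads $x_t-x^*=V(x^*)c_t+O(\|c_t\|^2)$. Since $A(x^*)$ commutes with $B(x^*)$,
$$\operatorname{dist}(x_t,x^*)=\|c_t\|+O(\|c_t\|^2),\qquad c_{t+1}=A(x^*)c_t+O(\|c_t\|^2),\tag{6}$$
with constants that are uniform near $z$.

We finish with Poincaré's classical argument for recurrences. Expand $c_t\ne0$ in an eigenbasis ordered by decreasing $|\mu_j|$, and let $j(t)$ be the first index maximizing $|c_t^j|$. For large $t$ and $i>j(t)$, (6) gives $|c_{t+1}^i|<|c_{t+1}^{j(t)}|$. So $j(t)$ is eventually non-increasing, and hence eventually equal to some $j$.

If $\mu_j=0$, then $\|c_{t+1}\|/\|c_t\|\to0$. Otherwise, for $i\ne j$, the bounded ratios $q_t=c_t^i/c_t^j$ satisfy $q_{t+1}=(\mu_i/\mu_j)q_t+o(1)$. As $|\mu_i/\mu_j|\neq1$, taking $\limsup|q_t|$ shows that $q_t\to0$. In both cases (2) follows. ∎

**Proof of Corollary 3.4.** Estimates (4)–(6) only need $g$ and $V$ to have locally Lipschitz derivatives, which holds here. On $R_d$, (3) gives $B=\operatorname{diag}(\lambda_{d+1},\dots,\lambda_D)+E$. By the Cauchy–Schwarz inequality,
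$$\|E\|_F\le\|\nabla p\|\,D^{3/2}\|\nabla^3p\|_{\max}/\beta_0\le\beta_0/2.$$
Hence $\|A\|\le1-\eta\beta_0+\eta\beta_0/2$. Apply (6) in a sufficiently small neighborhood of each point of $R_d$. ∎

## Appendix B: Proof of Theorem 3.5

We first show that the limit exists, and then exclude each type of bad limit.

### B.1 Existence of the Limit

**Lemma B.1.** *If $d=1$, every sequence converges to a point of $Z\cup\mathcal U$. If $d=D-1\ge2$, every sequence with an accumulation point in $M^\circ$ converges to a point of $Z$.*

**Proof.** Accumulation points in $M^\circ$ lie in $Z$. Suppose that one of them, $z$, has $B(z)$ invertible. If $x_s,\dots,x_{t-1}$ lie in a small ball around $z$, then (5) gives
$$\|x_t-x_s\|\le C\sup_{i\ge s}\|G(x_i)\|+C\sum_{i\ge s}\|G(x_i)\|^2.$$
The right side tends to zero as $s\to\infty$. Taking $s$ large with $x_s$ close to $z$ shows that the sequence never leaves the ball and that $x_t\to z$.

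Let $d=1$. Since $(H-\lambda_1I)\gamma=(H-\lambda_1I)G$, all accumulation points lie in $Z\cup\mathcal U$. If there were more than one, connectedness would give uncountably many. One of them would lie in $Z\setminus Z'$, where $B$ is invertible, contradicting the first paragraph.

Let $d=D-1\ge2$, and suppose that a nonconvergent sequence accumulates at $z\in Z$. Then $A(z)=1$. Choose a small ball around $z$ that the sequence leaves infinitely often and on which, by (4), $T$ preserves the sign of $g$. Take times $t_k$ with $x_{t_k}\to z$, and follow the sequence from each $t_k$ until it exits the ball.

After passing to a subsequence and orienting $v_D$, we have $g_t>0$ on all these stretches. By (4), they are Euler polygons for $\dot x=v_D(x)$, with positive steps $\eta(x_t)g_t\to0$, quadratic local errors, and total times bounded below. They converge to an integral arc starting at $z$. This arc consists of accumulation points, so $f$ is constant on it, contradicting (G3). ∎

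### B.2 Unstable Points and Eigenvalue Crossings

**Lemma B.2.** *Let $z\in Z$ and $0<r\le1$, and suppose that $\partial T(z)$ has an eigenvalue of modulus greater than $r$. Then $z$ has a bounded neighborhood $U$ such that the set of initial points whose sequences stay in $U$ and satisfy $\|x_t-z\|=O(r^t)$ is null.*

**Proof.** Split the tangent space as $E_+\oplus E_-$, according to eigenvalues of modulus greater than $r$ and at most $r$. There are norms and constants $r<\alpha<\beta$ such that $\partial T(z)$ multiplies lengths by at least $\beta$ on $E_+$ and by at most $\alpha$ on $E_-$. On a small convex $U$, the nonlinear part of $T$ is $\varepsilon$-Lipschitz for the maximum of the two norms, where $\alpha+\varepsilon<\beta-\varepsilon$.

Let $\delta_t$ be the difference of two sequences staying in $U$, with $0\ne\delta_0\in E_+$. By induction, $\|\delta_t^+\|\ge\|\delta_t^-\|$ and $\|\delta_t^+\|\ge(\beta-\varepsilon)^t\|\delta_0\|$. Thus $\delta_t$ is not $O(r^t)$. The Borel set in question therefore meets each translate of $E_+$ at most once, and Fubini's theorem applies. ∎

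**Lemma B.3.** *Let $d=1$ and $z\in\mathcal U$. There is a null set that is entered by every sequence in $M^\circ$ converging to $z$.*

**Proof.** Near $z$, the spectral projection $\Pi$ for the top two eigenvalues is smooth. Put $e_1=\Pi\gamma/\|\Pi\gamma\|$, and complete it to a smooth orthonormal frame $e_1,e_2$ of the range of $\Pi$. Define
$$a=\tfrac12\big(\langle He_1,e_1\rangle-\langle He_2,e_2\rangle\big),\qquad b=\langle He_1,e_2\rangle.$$
Since $H(z)$ is scalar on that range, $\partial a(z)=\ell_1$ and $\partial b(z)=\ell_2$. By (G3), we may take $a,b$ as the first two coordinates of a chart centered at $z$.

Where $(a,b)\ne0$, we have $v_1=\cos\theta\,e_1+\sin\theta\,e_2$ with $2\theta=\arg(a+ib)\in(-\pi,\pi]$. Therefore
$$G=\gamma-\|\Pi\gamma\|\cos\theta\,v_1,\qquad\|G\|\ge\|\Pi\gamma\|\,|\sin\theta|.$$
A sequence in $M^\circ$ converging to $z$ thus has $\theta_t\to0$. For any $\varepsilon>0$, it eventually stays in the convex set $W=\{\|x\|<\varepsilon,\ |b|<\varepsilon a\}$.

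By (1), $T(x)=\Psi(x,\theta(x))$ with $\Psi$ smooth and
$$\omega:=\partial_\theta\Psi(z,0)=-\eta(z)\|\gamma(z)\|e_2(z).$$
Its $b$-component $\omega_b$ is nonzero by (G3). On $W$ we have $\partial\theta=(\partial b+O(\varepsilon))/(2a)$ and $0<a<\varepsilon$. Hence $\partial T=(\omega\,\partial b+O(\varepsilon))/(2a)$. For $x,x'\in W$ and $\delta=x'-x$, integration along the segment yields
$$Tx'-Tx=s\,\big(\omega\delta_b+O(\varepsilon)\|\delta\|\big)\quad\text{for some }s\ge1/(2\varepsilon).$$

Put $\kappa=|\omega_b|/(2\|\omega\|)$. For small $\varepsilon$, the condition $|\delta_b|\ge\kappa\|\delta\|$ is preserved by $T$, and under it $|\delta_b|$ at least doubles. Since $W$ is bounded, the Borel set of points whose sequences stay in $W$ meets each line parallel to the $b$-axis at most once. It is therefore null. ∎

### B.3 Marginal Points

At a marginal point there is no exponential expansion to exploit. We show instead that a positive-measure family of sequences would occupy more volume than is available near its limits.

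We use the center manifold theorem (Marsden and McCracken, 1976, Theorem 2.1) in the following form. Suppose that a smooth map fixes $z$ and that its derivative there has spectral radius one. Then there is a locally invariant $C^4$ submanifold $W$ through $z$, tangent to the generalized eigenspace of the eigenvalues of modulus one, and every orbit staying near $z$ approaches $W$.

**Lemma B.4.** *Every marginal point $z$ has a neighborhood $U$ such that the set of initial points whose sequences stay in $U$ and converge to a marginal point is null.*

**Proof.** By Lemma 3.2 and (G2), exactly one multiplier $\sigma$ of $z$ has modulus one, and $\sigma=\pm1$. The center manifold $W$ thus has dimension $d+1$. It contains all fixed points near $z$, so $Z$ is locally a hypersurface in $W$. Let $F=T|_W$.

*Step 1: reduction to $W$.* We construct a $C^1$ submersion $\pi$ onto $W$, defined near $z$, with $\pi|_W=\mathrm{id}$ and $\pi\circ T=F\circ\pi$. This is the classical asymptotic phase (cf. Fenichel, 1977). We give a proof because $T$ need not be invertible. If $d=D-1$, take $\pi=\mathrm{id}$.

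Otherwise choose coordinates $(\xi,\zeta)$ centered at $z$ with $W=\{\zeta=0\}$ and $\partial T(0)=L_c\oplus L_s$. Choose $\alpha<1<\beta$ with $\alpha\beta^3<1$, and Euclidean norms with $\|L_s\|<\alpha$ and $\|L_c^{\pm1}\|<\beta$. Cut off the nonlinear part of $T$ outside a small ball. The modified map agrees with $T$ near $0$, preserves $\{\zeta=0\}$ and has bounded second derivatives. Its restriction $F$ is a diffeomorphism, and
$$\|\partial T\|\le\beta,\qquad\|\partial_\zeta T^\zeta\|\le\alpha,\qquad\|\partial F^{-1}\|\le\beta.$$

Write $(\xi_t,\zeta_t)=T^t(\xi,\zeta)$ for $\|\zeta\|\le1$. Then $\|\zeta_t\|\le\alpha^t$. Since $\partial_\xi T^\zeta=O(\|\zeta\|)$, we have $\|\partial\zeta_{t+1}\|\le\alpha\|\partial\zeta_t\|+C(\alpha\beta)^t$, and so $\|\partial\zeta_t\|\le C(\alpha\beta)^t$. The remainder $r_t=\xi_{t+1}-F(\xi_t)=T^\xi(\xi_t,\zeta_t)-T^\xi(\xi_t,0)$ therefore satisfies
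$$\|r_t\|\le C\alpha^t,\qquad\|\partial r_t\|\le C(\alpha\beta)^t.$$
The chain rule gives $\|\partial F^{-t}\|\le\beta^t$ and $\|\partial^2F^{-t}\|\le C\beta^{2t}$. For $\pi_t=F^{-t}(\xi_t)$, it follows that
$$\pi_{t+1}-\pi_t=F^{-t-1}(F\xi_t+r_t)-F^{-t-1}(F\xi_t)$$
has $C^1$ norm $O((\alpha\beta^3)^t)$. Hence $\pi_t$ converges in $C^1$ to a map $\pi$. The identities $\pi_t\circ T=F\circ\pi_{t+1}$ and $\pi_t(\xi,0)=\xi$ give the required properties.

*Step 2: a Jacobian bound.* Use coordinates $\xi=(y,u)\in\mathbb R^d\times\mathbb R$ on $W$, centered at $z$, in which $Z=\{u=0\}$. Since $F$ fixes $Z$,
$$F(\xi)=\xi+u\,w(\xi),\qquad u(F\xi)=\mu(\xi)u,\qquad\det\partial F(\xi)=\mu(\xi)+u\,q(\xi).$$
Here $\mu=1+w^u$, the functions $w,\mu,q$ are $C^2$, and $\mu(0)=\sigma$. Also $w(0)\ne0$, since otherwise $\bar\nabla G(z)$ would vanish on a space of dimension $d+1$, contrary to (G2).

Take a small closed ball $U_1\subset W$ around $0$. We may assume that $F$ is a diffeomorphism near $U_1$, that $|\mu-\sigma|\le1/2$ on $U_1$, and that $\ell(w)\ge1$ on $U_1$ for some linear form $\ell$. The set $K$ of marginal points in $U_1$ is compact, and has $d$-dimensional measure zero by (G2). Let $\mathcal W$ be the Borel set of points with $u\ne0$ whose sequences stay in $U_1$ and converge to a point of $K$.

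For $\xi\in\mathcal W$, now write $\xi_t=(y_t,u_t)=F^t\xi$. We claim that there is $c(\xi)>0$ with
$$|\det\partial F^t(\xi)|\ge c(\xi)\,|u_t|\quad\text{for all }t.\tag{7}$$
With $\varphi=q/\mu$, the chain rule gives
$$\log|\det\partial F^t(\xi)|=\log|u_t/u_0|+\sum_{s<t}\big(u_s\varphi(\xi_s)+O(u_s^2)\big).$$
The step lengths are comparable to $|u_s|$, so $\sum_su_s^2<\infty$ by Lemma 2.1. It remains to bound the partial sums of $u_s\varphi(\xi_s)$.

If $\sigma=1$, then $u_s$ has constant sign, and $\sum_{s<t}|u_s|\le|\ell(\xi_t-\xi_0)|$ is bounded. If $\sigma=-1$, put $\psi=\varphi/(1-\mu)$. Then
$$u_s\varphi(\xi_s)=\psi(\xi_s)(u_s-u_{s+1})=\psi(\xi_s)u_s-\psi(\xi_{s+1})u_{s+1}+O(u_s^2),$$
and the sum telescopes. This proves (7).

*Step 3: volume counting.* Suppose that $\mathcal W$ has positive $(d+1)$-dimensional volume. Then so does $\mathcal W\cap\{|u|\ge\varepsilon\}$ for some $\varepsilon>0$. Each sequence from this set visits $\{|u|\ge\varepsilon\}$ a last time. Since $F$ is a diffeomorphism, the set
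$$E=\{\xi\in\mathcal W:\ |u_0|\ge\varepsilon,\ |u_t|<\varepsilon\text{ for all }t\ge1\}$$
has positive volume. By injectivity, the sets $F^tE$ are pairwise disjoint. Replace $E$ by a subset of positive volume on which (7) holds with a common constant $c_0$.

Let $L_t(\xi)=\sum_{s\ge t}|u_s|$. Then
$$c_0\int_EL_0\le\sum_t\operatorname{vol}(F^tE)\le\operatorname{vol}(U_1),$$
so we may assume that $L_0<\infty$ on $E$.

For $0<\delta<\varepsilon$, let $\tau(\xi)\ge1$ be the first time at which $L_t\le\delta$. Since $|u_\tau|\ge|u_{\tau-1}|/2$, we have $\delta<L_{\tau-1}\le3L_\tau$. For $t\ge\tau$, the point $\xi_t$ lies within $C\delta$ of its limit in $K$, where $C=\sup_{U_1}\|w\|$. Therefore
$$\operatorname{vol}(K\oplus C\delta)\ge\sum_t\operatorname{vol}\big(F^t\{\xi\in E:\tau\le t\}\big)\ge c_0\int_EL_\tau\ge\frac{c_0\operatorname{vol}(E)}3\,\delta.$$
The left side is at most $2C\delta$ times the $d$-volume of the $C\delta$-neighborhood of $K$ in $\{u=0\}$. This is $o(\delta)$, because $K$ is compact and has $d$-volume zero. The contradiction shows that $\mathcal W$ is null in $W$.

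Finally, take $U$ so small that Step 1 applies on $\overline U$ and $\pi(\overline U)\subset U_1$. If a sequence stays in $U$ and converges to a marginal point, then $\pi(x_t)$ is an $F$-sequence in $U_1$ with the same limit. Hence $\pi(x_0)\in\mathcal W\cup Z$. Preimages of null sets under a $C^1$ submersion are null. ∎

### B.4 Completion of the Proof

By (G1), $T$ is a local diffeomorphism outside a null set. Thus, for any null set $\mathcal N$, the set $\bigcup_{t\ge0}T^{-t}\mathcal N$ is null. Take $\mathcal N$ to be the union of the following countably many null sets:

1. $M\setminus M^\circ$ and $Z$.
2. The sets of Lemma B.2 with $r=1$, for countably many open neighborhoods covering the unstable points.
3. The sets of Lemma B.4, for countably many open neighborhoods covering the marginal points.
4. If $d=1$, the sets of Lemma B.3 for all $z\in\mathcal U$.
5. If $d=1$, the sets of Lemma B.2 for each attracting $z\in Z'$, with $r<1$ taken from Proposition 3.3(a). The lemma applies because $1$ is an eigenvalue of $\partial T(z)$.

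Almost every sequence avoids $\mathcal N$. Consider such a sequence, and in case (b) suppose that its eigengap does not tend to zero. By Lemma B.1 it converges. By items 1–4, it stays in $M^\circ\setminus Z$ and its limit is attracting. The multipliers of the limit have distinct moduli, by item 5 if $d=1$ and trivially if $d=D-1$. Proposition 3.3(b) gives (2), which proves (a) and (b).

For (c), let $x_0\in\mathcal B$. Some iterate $T^s$ is continuous near $x_0$ and maps a neighborhood of $x_0$ into a neighborhood provided by Proposition 3.3. So $\mathcal B$ is open and the bound holds uniformly near $x_0$. A finite cover of $\mathcal K$ completes the proof. ∎

## Appendix C: Proofs of Theorem 4.1, Corollary 4.2 and Proposition 4.3

**Proof of Theorem 4.1.** Write $p=(1-\epsilon)p_0+\epsilon\hat p>0$, with $\epsilon=1$ for (II) and (III). We use the standard dimension theory of semialgebraic sets (Bochnak et al., 1998, Chapter 2).

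*Step 1: the sample controls the derivatives.* Fix a base point $o$, with the identity chart on $\mathbb R^D$ or the chart $y\mapsto(\sqrt{1-\|y\|^2},y)$ on $\Omega_D$. Cover $M$ by finitely many open sets, each carrying a smooth family of translations or rotations $\iota_x$ with $\iota_x(o)=x$.

Let $J(x,X)\in\mathbb R^N$ list the derivatives of $p\circ\iota_x$ at $o$ of orders $0,\dots,m$. On the sphere, append the value and first derivatives of $r\circ\iota_x$, where $r(x)=x^T\nabla\hat p(x)$. Then $n\ge N+D$, and
$$J(x,X)=J_0(x)+\sum_{i=1}^nj(\iota_x^{-1}X_i)$$
for a fixed map $j:M\to\mathbb R^N$. For $\ell\in\mathbb R^N$ we have $\ell^Tj(Y)=Q_\ell(Y)k(o,Y)$, where $Q_\ell$ is a polynomial depending linearly on $\ell$.

We claim that $Q_\ell\not\equiv0$ on $M$ when $\ell\neq0$. On $\mathbb R^D$ this is the linear independence of the Hermite polynomials. On the sphere, write $Y=(Y_0,Y')$. Every polynomial function is uniquely of the form $a(Y')+Y_0b(Y')$. Up to constant factors, the derivative with multi-index $\nu$ contributes $(Y')^\nu$ plus terms of lower total degree, and the appended entries contribute $Y_0$ and $Y_i'+h^{-2}Y_0Y_i'$. If $\ell$ involves derivatives of order at least two, those of the highest order survive in $a$. Otherwise the claim follows from the independence of $1$, $Y_i'$, $Y_0$ and $Y_i'+h^{-2}Y_0Y_i'$.

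Since $1/k(o,\cdot)$ is not a polynomial function on $M$, the analytic function $\ell^Tj$ is nonconstant. Its critical set thus has dimension at most $D-1$, and it is defined by polynomial equations in $(\ell,Y)$.

Now $\partial_XJ(x,X)$ fails to be onto only if, for some unit $\ell$, all the points $\iota_x^{-1}X_i$ are critical for $\ell^Tj$. Such tuples form a semialgebraic set of dimension at most
$$N-1+n(D-1)\le nD-D-1.$$
Moving them by $\iota_x$ adds at most $D$ dimensions. So for almost every $X$, the derivative $\partial_XJ(x,X)$ is onto for all $x$.

Apply the parametric transversality theorem on the open set where $\partial_XJ$ is onto. It gives the following principle.

> (∗) If $\Sigma\subset\mathbb R^N$ is semialgebraic of codimension at least $c$, then for almost every $X$ the set $\{x:J(x,X)\in\Sigma\}$ is a countable union of submanifolds of dimension at most $D-c$. It is countable if $c=D$ and empty if $c>D$.

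When $f=\log p$, replace the derivatives of $p$ of positive order by those of $f$. This is a semialgebraic diffeomorphism of $\{p>0\}$. In these coordinates, $\gamma$ and $H$ are the first and second derivative arrays. The tensor $\bar\nabla^if$ is the $i$-th array $S_i$ plus terms involving only lower arrays. The step size $\eta$ is a semialgebraic function of $p$, $r$ and $\gamma$. On the sphere, the locus $\{\gamma=0,\ r=0\}$ has codimension $D+1$, so (III) is well defined for almost every $X$.

*Step 2: condition (G1).* Consider the set of values of $J$ with $p>0$, $\lambda_d>\lambda_{d+1}$ and, on the sphere, $(\gamma,r)\ne0$. It is open and connected, and has full measure in $\{p>0\}$. On it, the Gram determinant of $\partial T(x)$ is an analytic function of $J$. This function is not identically zero, because $\partial T=I+\eta PH$ when $\gamma=0$. Its zero set is therefore null. Step 1 and Fubini's theorem give (G1).

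*Step 3: conditions (G2–3) for $d=1$.* There are three types of points with $H\gamma=\lambda_1\gamma$.

(i) $\gamma=0$. This has codimension $D$. The further condition that $\lambda_1=\lambda_2$, or that some multiplier $1+\eta\lambda_j$ equals $\pm1$, raises the codimension above $D$. When neither occurs, $B$ is invertible.

(ii) $\gamma\neq0$ and $\lambda_1$ is simple. This has codimension $D-1$. By (3) and the proof of Lemma 3.2, the matrix of $\Delta\bar\nabla G$ in the eigenbasis is $[\,b\mid C\,]$, with $C=\Delta B$ symmetric. With the lower derivatives fixed, $S_3\mapsto(b,C)$ is affine and onto, through the entries $S_3(v_1,v_1,v_j)$ and $S_3(v_1,v_j,v_k)$ with $j,k\ge2$.

Rank deficiency requires either $\operatorname{corank}C\ge2$, or $\operatorname{corank}C=1$ with $b$ in the range of $C$. Each adds at least two to the codimension. The multipliers are the eigenvalues of the arbitrary symmetric matrix $I+\eta\Delta^{-1/2}C\Delta^{-1/2}$. Hence having two of them in $\{-1,1\}$ adds at least two, and membership in $Z'$ adds at least one.

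(iii) $\gamma\ne0$ and $\lambda_1=\lambda_2$. Here $\gamma$ is an eigenvector whose eigenvalue equals the top eigenvalue of $H$ on $\gamma^\perp$. This has codimension $D$, and multiplicity three or more raises it. In the basis $e_1,e_2$, the quantities $\ell_2(e_2)$ and $\det(\ell_i(e_j))$ are polynomials in $S=S_3$ with leading parts
$$S_{122}\qquad\text{and}\qquad\tfrac12\big[(S_{111}-S_{122})S_{122}-(S_{112}-S_{222})S_{112}\big].$$
Both are nonzero polynomials, so the vanishing of either raises the codimension above $D$.

Thus $Z'$ and $\mathcal U$ correspond to codimension at least $D$, and every forbidden configuration to codimension at least $D+1$. Principle (∗) gives (G2–3).

*Step 4: conditions (G2–3) for $d=D-1\ge2$.* Put $v=v_D$ and $g=\langle\gamma,v\rangle$. Let $f^{[i]}$ be the $i$-th derivative of $f$ along the integral curve of $v$, so that $f^{[1]}=g$.

The locus $\gamma=0$ has codimension $D\ge3$. On it, both $\bar\nabla G=0$ and $f^{[2]}=0$ are equivalent to $\lambda_D=0$, which gives codimension $D+1$.

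The locus $g=0$, $\gamma\ne0$ has codimension one. On it,
$$\omega=\sum_{i<D}\frac{\langle\gamma,v_i\rangle}{\lambda_D-\lambda_i}\,v_i$$
is nonzero and orthogonal to $v$. By (3), $\bar\nabla_\xi g=S_3(\xi,v,\omega)$ plus terms in lower arrays. The map $S_3\mapsto S_3(\cdot,v,\omega)$ is onto. Hence rank deficiency has codimension $D+1$, and $|\mu_1|=1$ has codimension two.

Repeated differentiation of $g$ along $v$ shows that, for $i\ge2$, $f^{[i]}=S_{i+1}(v,\dots,v,\omega)$ plus terms in lower arrays. Since $m=D+2$, the equations $f^{[1]}=\dots=f^{[D+1]}=0$ have codimension $D+1$. Principle (∗) again gives (G2–3). ∎

**Proof of Corollary 4.2.** Part (a) combines Theorems 3.5 and 4.1. For (b), consider the pairs $(x_0,X)$ for which $x_0\in\mathcal B$ and (2) holds. They form a Borel set, which has full measure by (a). By Fubini's theorem, its slice over some $x_0$ has full measure in $M^n$. The set is invariant under applying one isometry to $x_0$ and all the $X_i$, and isometries act transitively on $M$. Hence every slice has full measure. ∎

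**Proof of Proposition 4.3.** Take a smooth compactly supported density that equals
$$c\,(1+a+a^2/2+a^2b/2+b^3/3)$$
near the origin of the $(a,b)$-plane. On the axis $a=0$ we have $v_2=(0,1)$, $g=cb^2$ and $B=2cb$, while (3) gives $\partial_ag(0)=-c$. So $(g,B)$ has a nondegenerate zero, which persists under perturbations that are small in $C^4$ near the origin. For small $h$ and large $n$, the uniform law of large numbers provides a KDE that is this close. The samples with this property form an open set.

Fix such a sample, and let $z$ be the zero. Use the coordinates $y=\eta B$ and $u=g$ near $z$. By (4), $T$ takes the form
$$y'=y+u\,w(y,u),\qquad u'=(1+y+O(u))\,u.$$
Here $w(z)\ne0$, because $v_2$ is tangent to $Z$ at $z$. Changing the sign of $u$ if necessary, we have $w\ge w_0>0$ on a small box. Shrink the box so that $y\le0<u$ implies $u'>0$ and $u'-u\le y'-y$.

Start from $(-\delta,u_0)$ with $0<u_0\le2\delta/w_0$. While $y_t\le0$, the coordinate $y_t$ increases and $u_t\le u_0+\delta$. For small $\delta$ the sequence therefore stays in the box during this time.

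Let $I_1$ be the set of $u_0$ for which $y_t$ stays negative and has a negative limit. Let $I_2$ be the set for which $y_t$ becomes positive. Points $(y,0)$ with $-\delta\le y<0$ are attracting, so by Proposition 3.3, $I_1$ is open and contains all small $u_0$. The set $I_2$ is relatively open, contains $2\delta/w_0$ and is disjoint from $I_1$.

By connectedness, some $u_0$ lies in neither set. For this sequence $y_t\uparrow0$ and $u_t\to0$, so $x_t\to z$ and $u_{t+1}/u_t\to1$. Since $\|x_t-z\|$ is at least a constant times $u_t$, the convergence is not R-linear. ∎
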